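# Exact Information Rate Required for Additive Feedback Control of Nondegenerate Jump Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leighton *et al.* recently showed that a feedback controller needs an information rate at least as large as the passive entropy rate of the distribution it maintains, and that this rate suffices for state-independent passive dynamics. Here we determine the minimum rate for state-dependent dynamics. We treat jump diffusions on $\mathbb R^d$ with constant nondegenerate diffusion, under regularity and moment conditions, controlled by unrestricted additive actions in the limit of small time steps. The minimum equals the least average passive entropy rate over decompositions of the target into "sustainable" beliefs. This is a linear program in which no control protocol appears. For smooth positive targets with finite passive entropy rate, the earlier bound is tight if and only if the passive generator acts on the target like the generator of a Lévy process. When such a target obeys a Poincaré inequality, we add to the bound an explicit term that is positive in every other case. We obtain the exact information cost of cooling in anharmonic potentials, identify the targets that cost no information in a harmonic trap, and prove that the frontier previously derived for the Mexican-hat potential cannot be approached.

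---

A controller that holds a noisy system in a chosen steady state must keep learning about it. Data-rate theorems [1] and entropy inequalities [2] limit how little it can learn. The exact minimum is known for linear Gaussian systems with quadratic cost [3,4], and for finite plants whose next state depends only on the last action [5]. For general nonlinear systems, the available characterizations optimize over causal protocols on a growing time horizon [6,7].

Leighton, Betancourt, Emonet, Machta, and Abbott [8] found a bound that needs only the target distribution $\rho$ and the uncontrolled, or passive, dynamics:

$$\dot I\ \ge\ \dot S_p[\rho]. \tag{1}$$

Here $\dot I$ is the transfer entropy rate from state to action, and $\dot S_p$ is the initial growth rate of the entropy when control stops. They saturated Eq. (1) for state-independent passive dynamics with a time-reversal protocol. For state-dependent dynamics the bound can be loose, or even negative. Their work leaves open both the true minimum and the class of problems for which Eq. (1) gives it.

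In this Letter we answer both questions for nondegenerate jump diffusions satisfying the conditions below. Equation (1) applies, on average, to the posterior distribution of the state given past actions. Since an action can only reveal information and translate the state, these posteriors obey a family of linear constraints. We prove that the constraints are complete: every ensemble that obeys them yields controllers whose limiting cost is at most its average passive entropy rate.

Our argument draws on the comparison of experiments of Blackwell and Strassen [9], and on the use of posteriors as optimization variables in information design [10]. Entropy balances for posteriors go back to nonlinear filtering [11].

***Exact Information Limit.—*** Let the passive dynamics on $\mathbb R^d$ have generator

$$Lu=F\cdot\nabla u+\nabla\cdot D\nabla u+\int\mu(dz)\,\lambda(x,z)\,[u(x+z)-u(x)]. \tag{2}$$

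Write $L^*$ for the Fokker–Planck operator and $P_t$ for the passive evolution of distributions. Fix $r\ge1$ and put $w=(1+|x|^2)^{r/2}$. We assume throughout:

- **(A1)** $D$ is constant, symmetric, and positive definite.
- **(A2)** $F$ is smooth, $x\cdot F\le C(1+|x|^2)$, and $F$ and its first two derivatives are bounded by $Cw$.
- **(A3)** The measure $\mu$ is finite, has bounded support, and may be zero. The rate $\lambda$ lies between two positive constants and is Lipschitz in $x$, uniformly in $z$.
- **(A4)** Targets and controlled states have finite $\langle w^2\rangle$.

The notation $\rho_n\to\rho$ means weak convergence with $\langle w^2\rangle_{\rho_n}$ bounded.

As in the derivation in Ref. [8], control and passive updates alternate. A *controller with step $h$* is a stationary sequence of states and actions $(x_n,a_n)$ in which, given the past, $x_{n+1}$ results from passive evolution of $y_n=x_n+a_n$ for time $h$. Actions may be random and may use unlimited memory. The steady state is the distribution of the state averaged over one step. The transfer entropy rate [12] is

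$$\dot I=h^{-1}\,I[a_0;x_{\le0}\mid a_{<0}].$$

The minimum rate $\dot I_{\min}[\rho]$ is the infimum of $\liminf_n\dot I_n$ over sequences of controllers with steps $h_n\to0$ and steady states $\rho_n\to\rho$.

The passive entropy rate of a distribution $\pi$ is [8]

$$\dot S_p[\pi]=\mathcal F[\pi]+\Big\langle\nabla\cdot F+\int\mu(dz)\,\lambda(x,z)\ln\frac{\pi(x)}{\pi(x+z)}\Big\rangle_\pi, \tag{3}$$

where $\mathcal F[\pi]=\langle\nabla\ln\pi\cdot D\nabla\ln\pi\rangle_\pi$ is the Fisher information. We set $\dot S_p=\infty$ if $\mathcal F$ is not finite.

To state the constraints, consider a forecaster who announces a belief $\pi$ and pays $f_\pi(x)$ when the state is $x$. We call $f$ a *score* if $\pi\mapsto f_\pi$ is a bounded continuous map from probability measures, with the weak topology, into $C_b^2$, and

$$\langle f_\pi\rangle_\pi\le\langle f_{\pi'}(\cdot+a)\rangle_\pi\qquad\text{for all }\pi,\pi',a. \tag{4}$$

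This is a proper scoring rule [13] that cannot be gamed by translating the state. An example is $f_\pi(x)=|e^{ik\cdot x}-\hat\pi(k)|^2$, where $\hat\pi(k)=\langle e^{ik\cdot x}\rangle_\pi$.

An *ensemble* is the law of a random belief $\pi$, and $\mathbb E$ denotes its average. We call it *sustainable* if the passive dynamics do not, on average, make forecasting easier:

$$\mathbb E\,\langle Lf_\pi\rangle_\pi\ge0\qquad\text{for every score }f. \tag{5}$$

Define

$$\dot S_*[\rho]=\inf\big\{\mathbb E\,\dot S_p[\pi]\ :\ \text{sustainable ensembles with }\mathbb E\pi=\rho\big\}. \tag{6}$$

Our first main result, proved in End Matter, identifies this quantity as the cost of control.

**Theorem 1.** *Assume (A1)–(A4).*

*(a) Every controller with steady state $\rho$, at any step $h$, satisfies*

$$\dot I\ \ge\ \dot S_*[\rho]\ \ge\ \dot S_p[\rho].$$

*(b) If $\dot S_*[\rho]<\infty$, then for all small $h$ there are controllers with steady states $\rho_h\to\rho$ and $\dot I\le\dot S_*[\rho]+O(h^\beta)$. The exponent $\beta>0$ depends only on $d$ and $r$.*

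*(c) For every target,*

$$\dot I_{\min}[\rho]=\dot S_*[\rho]. \tag{7}$$

The objective and constraints in Eq. (6) are linear in the ensemble. Keeping only some of the constraints (5) gives a lower bound, and keeping none gives Eq. (1). Any one sustainable ensemble gives an upper bound.

One consequence of Eq. (5) will be used repeatedly. Without jumps, the example score gives

$$\langle Lf_\pi\rangle_\pi=2\big\langle k\cdot F(x)\,\sin k\cdot(x-x')+k\cdot Dk\,\cos k\cdot(x-x')\big\rangle_{\pi\otimes\pi}.$$

Scaling $k$ to zero and using dominated convergence, we find that sustainable ensembles obey

$$\mathbb E\,\mathrm{Cov}_\pi(k\cdot F,\,k\cdot x)+k\cdot Dk\ge0\qquad\text{for all }k. \tag{8}$$

***Optimal Protocols and Saturation.—*** The controller in Theorem 1(b) stores a belief $\pi$. Sustainability lets us write $\pi$, approximately, as a mixture of translates of other beliefs $\pi'$, each evolved backward for time $h$. Call the backward-evolved belief $\sigma_{\pi'}$, the shift $\zeta$, and the mixing law $K$. Apart from rare corrections, the controller observes $x$ and draws its action and new memory from

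$$p(d\pi',d\zeta\mid x,\pi)\propto K(d\pi',d\zeta\mid\pi)\,\sigma_{\pi'}(x+\zeta).$$

This is a Bayesian reversal, like the protocols of Refs. [8,14]. The process being reversed is a random translation that imitates the passive dynamics on the stored beliefs.

Equation (1) turns out to be tight exactly when the single belief $\pi=\rho$ is sustainable. To measure the failure of this property, take a nonzero $u\in C_c^\infty$ and $t>0$, put $u_{a,t}=(1-tL)[u(\cdot+a)]$, and define

$$\Delta[\rho]=\sup_{u,t}\frac{\big[\inf_a\langle u_{a,t}\rangle_\rho-\langle u\rangle_\rho\big]_+}{\big\langle\sup_a|u_{a,t}|^2\big\rangle_\rho^{1/2}}. \tag{9}$$

Let $\gamma\ge0$ be the largest constant in the Poincaré inequality $\gamma\,\mathrm{Var}_\rho\psi\le\langle\nabla\psi\cdot D\nabla\psi\rangle_\rho$. Our second main result involves no ensembles.

**Theorem 2.** *Assume (A1)–(A4), and let $\rho$ be a positive $C^1$ density with $\dot S_p[\rho]<\infty$. Then*

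$$\dot I_{\min}[\rho]\ \ge\ \dot S_p[\rho]+\tfrac12\gamma\,\Delta[\rho]^2. \tag{10}$$

*Whether or not $\gamma>0$, the following are equivalent:*

*(i) $\dot I_{\min}[\rho]=\dot S_p[\rho]$.*

*(ii) $\Delta[\rho]=0$.*

*(iii) There is a Lévy process, with characteristic function $e^{t\chi(k)}$ at time $t$, such that*

$$\langle Le^{ik\cdot x}\rangle_\rho=\chi(k)\,\hat\rho(k)\qquad\text{for all }k. \tag{11}$$

State-independent passive dynamics are themselves a Lévy process, so they satisfy Eq. (11) for every target. The theorem requires only that the dynamics look state-independent when applied to $\rho$. For $\gamma>0$, Eq. (10) improves strictly on Eq. (1) whenever any improvement is possible.

***Cooling a Particle in a Potential.—*** The three applications have no jumps. First take $F=-\nabla V$ and $D=T_0\mathbb 1$, with $T_0$ the bath temperature. The target is a colder Boltzmann distribution $\rho\propto e^{-V/T}$, with $0<T\le T_0$.

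Since $\rho\nabla V=-T\nabla\rho$, we have $L^*\rho=(T_0-T)\nabla^2\rho$. Equation (11) therefore holds with $\chi=-(T_0-T)|k|^2$, and

$$\dot I_{\min}=\Big(\frac{T_0}{T}-1\Big)\langle\nabla^2V\rangle_\rho .$$

Information costs of feedback cooling have been studied in linear models [15]. This formula is exact for every potential compatible with (A2) and (A4), including potentials with several wells.

***Shaping a Distribution in a Harmonic Trap.—*** Take $d=1$, $F=-x$, and $D=1$, so that $\dot S_p=\mathcal F-1$. Reference [8] observed that broad Gaussian targets cost no information. We can find all targets with this property.

Equation (8) reads $\mathbb E\,\mathrm{Var}_\pi x\le1$. With $b=\langle x\rangle_\pi$, it gives

$$\mathbb E\,\dot S_p[\pi]\ge\mathbb E\big(\mathcal F[\pi]-2+\mathrm{Var}_\pi x\big)=\mathbb E\big\langle(\partial_x\ln\pi+x-b)^2\big\rangle_\pi .$$

By the Gaussian logarithmic Sobolev inequality [16], the right side is at least $2\,\mathbb E\,\mathrm{KL}(\pi\|\mathcal N(b,1))$, where $\mathrm{KL}$ is relative entropy. Joint convexity of $\mathrm{KL}$ and Pinsker's inequality then yield

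$$\dot I_{\min}[\rho]\ge2\inf_\alpha\mathrm{KL}\big(\rho\,\|\,\alpha*\mathcal N(0,1)\big)\ge\sup_k\big(|\hat\rho(k)|-e^{-k^2/2}\big)_+^2, \tag{12}$$

where $\alpha$ ranges over probability measures.

The mixtures $\alpha*\mathcal N(0,1)$ form a weakly closed set, so every other target has positive cost. Conversely, each $\mathcal N(b,1)$ has $\dot S_p=0$ and satisfies Eq. (11) with a pure drift. The proof of Theorem 2 shows that such beliefs obey Eq. (5) individually. Thus a target is free if and only if it is a mixture of translates of the equilibrium distribution.

For example, $\rho\propto e^{-|x|/\ell}$ has $\dot S_p=\ell^{-2}-1$, so Eq. (1) is vacuous for $\ell\ge1$. Equation (12) is positive for every $\ell$, because $\hat\rho=1/(1+\ell^2k^2)$.

For a general linear drift $F=Ax$, Eq. (8) becomes $A\Gamma+\Gamma A^\top+2D\succeq0$ with $\Gamma=\mathbb E\,\mathrm{Cov}_\pi x$. This is the constraint in the known Gaussian semidefinite program [4], which Eq. (5) extends to nonlinear dynamics and non-Gaussian targets.

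***Localization in the Mexican-Hat Potential.—*** Take $d=2$, $D=\mathbb 1$, $F=x-|x|^2x$, and $r=3$. Reference [8] derived a frontier for localization near a point $x^*$,

$$G(\varepsilon)=\min\{\dot S_p[\rho]:\langle|x-x^*|^2\rangle_\rho\le\varepsilon\},$$

whose minimizers are isotropic Gaussians. For a Gaussian with covariance $v\mathbb 1$, Eq. (11) would force

$$\chi(k)=ik\cdot\langle F(x+ivk)\rangle_\rho-|k|^2=-v^3|k|^4+\text{terms of lower degree}. \tag{13}$$

Every Lévy exponent is $O(1+|k|^2)$, by the Lévy–Khintchine formula [17]. So no such Gaussian saturates Eq. (1). In End Matter we show that other targets cannot close the gap.

**Corollary.** *For these dynamics, every $x^*$, and every $\varepsilon>0$, there is $c_0>0$ such that all controllers satisfying (A4) and $\langle|x-x^*|^2\rangle_\rho\le\varepsilon$ have $\dot I\ge G(\varepsilon)+c_0$.*

***Discussion.—*** Under (A1)–(A4), the passive entropy rate becomes the exact cost of control once it is averaged over the cheapest sustainable ensemble. Each score supplies a further balance that the controller must meet, beyond that of entropy, and Theorem 1 shows that there are no others.

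The result has limits. The program (6) is infinite-dimensional, and the mixing law $K$ comes from a separation argument, so we give no general finite algorithm. Achievability uses full observation and unrestricted translations. With restricted sensors or actuators, only the lower bound is asserted. Equation (1) also applies to degenerate diffusions, such as underdamped motion, which we do not treat.

## End Matter

Below, $S$ denotes Shannon entropy and $C$ a constant that may change from line to line. The assumptions give $Lw^2\le Cw^2$. Hence the passive process does not explode, and $\langle w^2\rangle$ grows at most exponentially in time.

***Convexity and Compactness.—*** Put $\theta(p,q)=p\ln(p/q)-p+q\ge0$. Equation (3) can be written as $\dot S_p[\pi]=J[\pi]+\langle c\rangle_\pi$, with

$$J[\pi]=\mathcal F[\pi]+\int\mu(dz)\,dx\,\lambda(x,z)\,\theta\big(\pi(x),\pi(x+z)\big),$$

$$c(x)=\nabla\cdot F+\int\mu(dz)\,[\lambda(x,z)-\lambda(x-z,z)].$$

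The two terms of $J$ are a Fisher information and a relative entropy between finite measures that depend linearly on $\pi$. Both are nonnegative, convex, and weakly lower semicontinuous. Jensen's inequality gives $\dot S_*\ge\dot S_p$.

**Lemma 1.** *The infimum (6) is attained when finite. If $\rho_n\to\rho$, then $\liminf\dot S_*[\rho_n]\ge\dot S_*[\rho]$.*

*Proof.* Take sustainable ensembles with means $\rho_n$. Their means are tight, so the ensembles are tight, and a subsequence converges to an ensemble with mean $\rho$.

If we multiply $Lf_\pi$ by a continuous cutoff equal to one on $|x|\le R$, its $\pi$-average becomes a bounded continuous function of $\pi$. The expected error is at most $C\langle w\,1_{|x|>R}\rangle_{\rho_n}\le C/R$. Thus Eq. (5) passes to the limit. Likewise $\langle c\rangle_{\rho_n}\to\langle c\rangle_\rho$, and $\mathbb EJ$ is lower semicontinuous. Applying this to nearly optimal ensembles proves both claims. ∎

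***Smoothing Estimates.—*** Fix $N$ with $2N>d+2r+2$. For $0<\delta<1/2$, let $\xi$ have density $\phi\propto(1+|x|^2/\delta^2)^{-N}$. For $z\in\operatorname{supp}\mu$,

$$\phi\le C\delta^{-d},\quad|\nabla^j\phi|\le C_j\delta^{-j}\phi,\quad\phi(x\pm z)\le C\delta^{-2N}\phi(x),\quad\big\langle|\xi|^2w(\xi)^2\big\rangle\le C\delta^2. \tag{14}$$

For a belief with $m=\langle w^2\rangle_\pi<\infty$, put $\bar\pi=\phi*\pi$ and $v_\pi=\phi*L^*\pi$. Define $\tilde v_\pi$ like $v_\pi$, with $F$ replaced by $F\,1_{w\le\delta^{-2}}$. Both integrate to zero. Let $\eta=\delta\ln(1/\delta)$. The following are commutator estimates in the style of Ref. [18].

**Lemma 2.** *With $C$ independent of $\pi$ and $\delta$,*

$$J[\bar\pi]\le(1+C\delta)J[\pi], \tag{15}$$

$$\Big|-\!\int v_\pi\ln\bar\pi-J[\bar\pi]-\langle c\rangle_\pi\Big|\le C\eta\,(J[\bar\pi]+m), \tag{16}$$

$$\|v_\pi-\tilde v_\pi\|_1\le C\delta m,\qquad\|L^*\bar\pi-\tilde v_\pi\|_1\le C\delta\,(J[\pi]+m), \tag{17}$$

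$$|\tilde v_\pi|\le C\delta^{-2N}\bar\pi,\qquad\|L^*\tilde v_\pi\|_1\le C\delta^{-2N-2}m. \tag{18}$$

*Equation (16) also holds with $\tilde v_\pi$ in place of $v_\pi$.*

*Proof.* Convolution decreases $\mathcal F$. Convexity of $\theta$ bounds the jump term of $J[\bar\pi]$ by that of $J[\pi]$ with $\lambda$ replaced by $\phi*\lambda$. By (A3), $\phi*\lambda\le(1+C\delta)\lambda$. This gives Eq. (15).

Let $X\sim\pi$ and $Y=X+\xi$, with $\xi$ independent. Then $-\int v_\pi\ln\bar\pi$ is the expectation of

$$-F(X)\cdot\nabla\ln\bar\pi(Y)-\nabla\cdot D\nabla\ln\bar\pi(Y)+\int\mu(dz)\,\lambda(X,z)\ln\frac{\bar\pi(Y)}{\bar\pi(Y+z)}.$$

Replacing $X$ by $Y$ in $F$ and $\lambda$ turns this expectation into $\dot S_p[\bar\pi]$. Since $|F(Y)-F(X)|\le Cw(X)w(\xi)|\xi|$, the drift error is at most $C\delta(m\mathcal F[\bar\pi])^{1/2}$. The jump error is at most $C\eta$, because Eq. (14) bounds the logarithm by $C\ln(1/\delta)$. Also $|\langle c\rangle_{\bar\pi}-\langle c\rangle_\pi|\le C\delta m$. This proves Eq. (16).

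The discarded drift is at most $C\delta^2w^2$, while $\|\nabla\phi\|_1$ and $\|\nabla\ln\bar\pi\|_\infty$ are at most $C/\delta$. This proves the first part of Eq. (17) and extends Eq. (16) to $\tilde v_\pi$.

For the second part of Eq. (17), we may assume $J[\pi]<\infty$. Diffusion commutes with convolution. The drift part of $v_\pi-L^*\bar\pi$ is the $\xi$-average of

$$[\nabla\!\cdot\!F(x)-\nabla\!\cdot\!F(x-\xi)]\,\pi(x-\xi)+[F(x)-F(x-\xi)]\cdot\nabla\pi(x-\xi).$$

Its $L^1$ norm is at most $C\delta\int w(\pi+|\nabla\pi|)\le C\delta(m+\mathcal F[\pi])$. The jump part has norm at most $C\delta$, since $\lambda$ is Lipschitz.

Finally, Eq. (14) gives $|\nabla^j\tilde v_\pi|\le C\delta^{-2N-j}\bar\pi$ for $j\le2$. This implies Eq. (18). ∎

***The Lower Bound.—*** We prove Theorem 1(a). Given a controller, let $\pi_0$ be the conditional law of $y_0$ given $a_{\le0}$, and put $\pi_t=P_t\pi_0$. Then $\pi_h$ is the conditional law of $x_1$ given $a_{\le0}$. Consider the ensemble of $\pi_t$, with $t$ independent and uniform on $[0,h]$. Its mean is $\rho$.

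To check sustainability, fix a score and let $\Psi(\pi)=\langle f_\pi\rangle_\pi$. Let $\pi^+$ be the conditional law of $y_1$ given $a_{\le1}$. Stationarity and Eq. (4) give

$$\mathbb E\Psi(\pi_0)=\mathbb E\Psi(\pi^+)\le\mathbb E\langle f_{\pi_h}(\cdot-a_1)\rangle_{\pi^+}=\mathbb Ef_{\pi_h}(x_1)=\mathbb E\Psi(\pi_h).$$

For $s<t$, Eq. (4) and Dynkin's formula give

$$\Psi(\pi_t)-\Psi(\pi_s)\le\int_s^t\langle Lf_{\pi_s}\rangle_{\pi_{t'}}\,dt'.$$

Sum over a partition of $[0,h]$ and refine it, using continuity of the score. The result is $0\le\mathbb E\int_0^h\langle Lf_{\pi_t}\rangle_{\pi_t}dt$, which is Eq. (5).

Next add independent noise $\xi$ to the state. By data processing, translation invariance of entropy, and stationarity,

$$\begin{aligned}h\dot I&\ge I[a_1;x_1+\xi\mid a_{\le0}]=S[x_1+\xi\mid a_{\le0}]-S[y_1+\xi\mid a_{\le1}]\\&=\mathbb E\big(S[\bar\pi_h]-S[\bar\pi_0]\big)=-\,\mathbb E\int_0^hdt\int v_{\pi_t}\ln\bar\pi_t .\end{aligned}$$

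The entropies are finite because the densities are bounded and have finite second moments. The last step uses $\partial_t\bar\pi_t=v_{\pi_t}$. Fubini's theorem applies because $|v_{\pi_t}|\le C_\delta\,\phi*(w\pi_t)$ and $|\ln\bar\pi_t|$ grows at most logarithmically in $x$.

Equation (16) now yields, for our ensemble,

$$\dot I\ge(1-C\eta)\,\mathbb EJ[\bar\pi]+\langle c\rangle_\rho-C\eta\langle w^2\rangle_\rho.$$

Let $\delta\to0$. Lower semicontinuity and Fatou's lemma give $\dot I\ge\mathbb E\dot S_p[\pi]\ge\dot S_*[\rho]$. ∎

***Splitting a Sustainable Ensemble.—*** Let $H$ be the Sobolev space $H^{-(d+3)}(\mathbb R^d)$. Its dual $H^*=H^{d+3}$ embeds in $C_b^2$, and we write $(u,\nu)$ for the pairing. Probability measures form a bounded subset of $H$. Their weak convergence implies convergence in $H$, by dominated convergence of characteristic functions. The translations $\tau_\zeta\nu=\nu(\cdot+\zeta)$ are isometries of $H$.

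The next lemma adapts the Blackwell–Strassen separation argument [9].

**Lemma 3.** *Take a sustainable ensemble with $\mathbb E\langle w^2\rangle_\pi<\infty$, any $h,\epsilon>0$, and put $g(\pi)=\pi-hL^*\pi$. There is a random triple $(\pi,\pi',\zeta)$, with both $\pi$ and $\pi'$ distributed according to the ensemble, such that*

$$\mathbb E\,\big\|\pi-\mathbb E[\tau_\zeta g(\pi')\mid\pi]\big\|_H\le\epsilon .$$

*Proof.* We have $\|g(\pi)\|_H\le C\langle w\rangle_\pi$. As the triple varies, the maps $\pi\mapsto\mathbb E[\tau_\zeta g(\pi')\mid\pi]$ therefore form a bounded convex set of square-integrable $H$-valued functions. Suppose the identity map is outside its closure. Separation gives an $H^*$-valued function $u(\pi)$ with

$$\mathbb E\,(u(\pi),\pi)<\inf_{\text{triples}}\mathbb E\,(u(\pi),\tau_\zeta g(\pi')). \tag{19}$$

Since the set is bounded, we may approximate $u$ and assume that it takes finitely many values $u_i$, with probabilities $p_i>0$.

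Every coupling of the index $i$ with $\pi'$ comes from a triple. Given $(i,\pi')$, a nearly minimizing $\zeta$ can be chosen measurably from a countable dense set. The right side of Eq. (19) is thus a transport problem with cost $\inf_\zeta(u_i,\tau_\zeta g(\pi'))$.

Apply Lagrange duality to the finitely many constraints fixing the $p_i$. It gives numbers $b_i$ for which the value of this problem is $\mathbb E\Psi(g(\pi))-\sum_ip_ib_i$, where

$$\Psi(\nu)=\inf_{i,\zeta}\,[(u_i,\tau_\zeta\nu)+b_i].$$

The left side of Eq. (19) is at least $\mathbb E\Psi(\pi)-\sum_ip_ib_i$. Hence $\mathbb E\Psi(\pi)<\mathbb E\Psi(g(\pi))$.

The function $\Psi$ is concave, Lipschitz, and translation invariant. So is its Moreau envelope

$$\Phi(\nu)=\sup_{\nu'}\big[\Psi(\nu')-\|\nu-\nu'\|_H^2/2\kappa\big].$$

The envelope has a bounded Lipschitz derivative $\Phi'$, and it tends uniformly to $\Psi$ as $\kappa\to0$ [19]. For small $\kappa$ we still have $\mathbb E\Phi(\pi)<\mathbb E\Phi(g(\pi))$.

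Define $f_\pi=\Phi'(\pi)+\Phi(\pi)-(\Phi'(\pi),\pi)$. This map is bounded and continuous into $C_b^2$. A concave function lies below its tangents, so

$$\langle f_{\pi'}(\cdot+a)\rangle_\pi\ge\Phi(\tau_{-a}\pi)=\Phi(\pi)=\langle f_\pi\rangle_\pi.$$

Thus $f$ is a score. Concavity also gives

$$0<\mathbb E[\Phi(g(\pi))-\Phi(\pi)]\le-h\,\mathbb E\langle Lf_\pi\rangle_\pi,$$

which contradicts Eq. (5). ∎

***Constructing the Controller.—*** We prove Theorem 1(b). Take an optimal ensemble. Constants may now depend on the finite number $\mathbb E(J[\pi]+m)$. Set

$$h=\delta^{4N+1},\qquad\sigma_\pi=\bar\pi-h\tilde v_\pi.$$

By Eq. (18), for small $\delta$ each $\sigma_\pi$ is a probability density, with $|\sigma_\pi/\bar\pi-1|\le Ch\delta^{-2N}$.

*Step 1: Three nearby densities.* We use the identity $P_tp-p=\int_0^tP_sL^*p\,ds$, for smooth $p$ with $w|\nabla^jp|\in L^1$, $j\le2$. For compactly supported $p$ it follows from the Kolmogorov equation, by truncating $F$ and using nonexplosion. A cutoff gives the general case. Then

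$$P_h\sigma_\pi-\bar\pi=\int_0^h\big[P_t(L^*\bar\pi-\tilde v_\pi)+(P_t-P_h)\tilde v_\pi\big]dt .$$

Since $P_t$ contracts $L^1$ and $\|(P_t-P_h)\tilde v_\pi\|_1\le h\|L^*\tilde v_\pi\|_1$, Eqs. (17) and (18) give $\mathbb E\|P_h\sigma_\pi-\bar\pi\|_1\le Ch\delta$.

Take a triple $Z=(\pi,\pi',\zeta)$ from Lemma 3, and put $\nu_\pi=\mathbb E[\tau_\zeta\sigma_{\pi'}\mid\pi]$. Compare both $\nu_\pi$ and $\bar\pi$ with $\phi*\mathbb E[\tau_\zeta g(\pi')\mid\pi]$. The first difference has mean $L^1$ norm at most $Ch\delta$, by Eq. (17). The second has mean supremum norm at most $\|\phi\|_{H^*}\epsilon$. Since $\nu_\pi\ge0$ and the minimum is concave,

$$\mathbb E\|\nu_\pi-\bar\pi\|_1=2\,\mathbb E\!\int(\bar\pi-\nu_\pi)_+\le Ch\delta+2\!\int\min\big(\phi*\rho,\ \|\phi\|_{H^*}\epsilon\big).$$

Choose $\epsilon$ so small that the last term is at most $h\delta$. The common part $q_\pi=\min(P_h\sigma_\pi,\nu_\pi,\bar\pi)$ then has mass $1-\vartheta_\pi$, where $\vartheta\equiv\mathbb E\vartheta_\pi\le Ch\delta$.

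*Step 2: An exactly stationary protocol.* We define a joint law. Draw $Z$, and then $y\sim\sigma_{\pi'}$. Given $\pi$, the variable $y-\zeta$ has density $\nu_\pi$.

- With probability $(q_\pi/\nu_\pi)(y-\zeta)$, set $e=0$ and $x=y-\zeta$.
- Otherwise set $e=1$, and draw $x$ independently from $(P_h\sigma_\pi-q_\pi)/\vartheta_\pi$.

Given $\pi$, the variable $x$ has density $P_h\sigma_\pi$.

The controller has memory $\pi$ and observes $x$. It samples $(\pi',\zeta,e,y)$ from the conditional law given $(\pi,x)$, applies the action $y-x$, and stores $\pi'$. After this action the memory is distributed according to the ensemble, and the state has conditional density $\sigma_{\pi'}$. The process is therefore stationary.

The law after each action is $\mathbb E\sigma_\pi=(\phi*\rho)(1+O(h\delta^{-2N}))$. Passive evolution for time at most $h$ changes averages of $C_b^2$ functions by $O(h)$ and keeps $\langle w^2\rangle$ bounded. Hence $\rho_h\to\rho$.

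*Step 3: Information in one update.* Let $B=(\pi',\zeta,e,y-x)$ be the record of an update. On $e=0$, the states $x$ and $y$ are translates given $Z$. On $e=1$, $x$ is independent of $(Z,y)$ given $\pi$. Thus

$$I[x;B\mid\pi,e=0]=S[x\mid\pi,e=0]-S[y\mid Z,e=0],$$

$$I[x;B\mid\pi,e=1]=S[y-x\mid Z,e=1]-S[y\mid Z,e=1].$$

Use $I[x;e\mid\pi]\le S[e]$ and $S[y\mid Z,e]\ge\mathbb ES[\sigma_\pi]-S[e]$ to obtain

$$I[x;B\mid\pi]\le2S[e]+(1-\vartheta)S[x\mid\pi,e=0]+\vartheta S[y-x\mid Z,e=1]-\mathbb ES[\sigma_\pi].$$

The second moment of $y-x$ given $e=1$ is at most $C/\vartheta$. The Gaussian maximum-entropy bound makes the third term at most $\tfrac d2\vartheta\ln(C/\vartheta)$.

For the second term, split $\bar\pi$ into $q_\pi$ and a remainder of mass $\vartheta_\pi$ and density at most $C\delta^{-d}$. Concavity of entropy, followed by Jensen's inequality, gives

$$(1-\vartheta)S[x\mid\pi,e=0]\le\mathbb ES[\bar\pi]+\mathbb E\,\vartheta_\pi\ln\frac{C\delta^{-d}}{\vartheta_\pi}\le\mathbb ES[\bar\pi]+\vartheta\ln\frac{C\delta^{-d}}{\vartheta}.$$

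Since $\vartheta\le Ch\delta$ and $h$ is a power of $\delta$, these error terms and $S[e]$ are all $O(h\eta)$. Moreover,

$$S[\bar\pi]-S[\sigma_\pi]=-h\int\tilde v_\pi\ln\bar\pi+\mathrm{KL}(\sigma_\pi\|\bar\pi),$$

and $\mathrm{KL}(\sigma_\pi\|\bar\pi)\le\sup|\sigma_\pi/\bar\pi-1|^2\le Ch^2\delta^{-4N}=Ch\delta$. Equations (15) and (16) now give

$$\iota\equiv I[x;B\mid\pi]\le h\big(\dot S_*[\rho]+C\eta\big). \tag{20}$$

*Step 4: From records to actions.* This is a data-processing argument for directed information (compare Ref. [3]). Let $\pi_0$ be the memory before $x_1$ is observed. Compare the true law of $(\pi_0,x_1,B_1,\dots,x_n,B_n)$ with a reference law. In the reference law, $x_1$ and $\pi_0$ are independent with their true marginals, each record is drawn from its conditional law given the memory alone, and the passive updates are unchanged.

The relative entropy between the two laws is $I[x_1;\pi_0]+n\iota$. The first term is at most $S[y_0]-\mathbb ES[\sigma_\pi]<\infty$.

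Under the reference law, actions are generated without observing the state. Discarding everything but states and actions, and using the chain rule, therefore gives

$$\sum_{j=1}^nI[a_j;x_1,\dots,x_j\mid a_1,\dots,a_{j-1}]\le I[x_1;\pi_0]+n\iota .$$

By stationarity, $\liminf_jI[a_0;x_{-j},\dots,x_0\mid a_{-j},\dots,a_{-1}]\le\iota$.

Each of these informations is the mean relative entropy between two conditional laws of $a_0$. By martingale convergence, both laws converge weakly, almost surely, to their infinite-past versions. Lower semicontinuity and Fatou's lemma give $h\dot I\le\iota$.

With Eq. (20), this proves part (b) for any $\beta<1/(4N+1)$. Part (c) follows from (a), (b), and Lemma 1. ∎

***Proof of Theorem 2.—*** For Eq. (10) we may assume $\dot S_*[\rho]<\infty$. Take an optimal ensemble and put $\psi=\sqrt{\pi/\rho}$. Expanding the square and using $\mathbb E\pi=\rho$ gives

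$$\mathbb E\mathcal F[\pi]-\mathcal F[\rho]=4\,\mathbb E\langle\nabla\psi\cdot D\nabla\psi\rangle_\rho.$$

The rest of $\dot S_p$ is convex, so

$$\dot S_*[\rho]-\dot S_p[\rho]\ge4\,\mathbb E\langle\nabla\psi\cdot D\nabla\psi\rangle_\rho\ge4\gamma\,\mathbb E\,\mathrm{Var}_\rho\psi . \tag{21}$$

Apply Lemma 3 with $h=t$, pair with $u$, and let $\epsilon\to0$. This gives $\langle u\rangle_\rho\ge\mathbb E\inf_a\langle u_{a,t}\rangle_\pi$. With $W=\sup_a|u_{a,t}|$, the numerator in Eq. (9) is therefore at most

$$\mathbb E\langle W|\psi^2-1|\rangle_\rho\le2\langle W^2\rangle_\rho^{1/2}\big(\mathbb E\langle(\psi-1)^2\rangle_\rho\big)^{1/2}.$$

Here we used the Cauchy–Schwarz inequality, as in Ref. [20], and the pointwise bound $\mathbb E(\psi+1)^2\le4$. Since $0\le\langle\psi\rangle_\rho\le1$, we have $\langle(\psi-1)^2\rangle_\rho=2(1-\langle\psi\rangle_\rho)\le2\,\mathrm{Var}_\rho\psi$. Hence

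$$\Delta[\rho]^2\le8\,\mathbb E\,\mathrm{Var}_\rho\psi. \tag{22}$$

Equations (7), (21), and (22) prove Eq. (10).

*(i) implies (ii).* The first inequality in Eq. (21) forces $\nabla\psi=0$ almost surely. So $\psi$ is constant, and Eq. (22) gives $\Delta=0$.

*(ii) implies (iii).* Fix $t>0$ and let $g=\rho-tL^*\rho$. Condition (ii) says that $(u,\rho)\ge\inf_\zeta(u,\tau_\zeta g)$ for $u\in C_c^\infty$, and by density for all $u\in H^*$. So $\rho$ lies in the closed convex hull of the translates of $g$.

The convolutions $\alpha*g$, with $\alpha$ a subprobability measure, form a convex set containing these translates. This set is weakly compact in $H$, because $\zeta\mapsto(u,\tau_\zeta g)$ is continuous and vanishes at infinity. Hence $\rho=\alpha_t*g$ for some $\alpha_t$.

The function $\Lambda(k)=\langle Le^{ik\cdot x}\rangle_\rho$ is continuous, with $\Lambda(0)=0$. Fourier transformation gives $\hat\rho=\hat\alpha_t(\hat\rho-t\Lambda)$, so $\alpha_t$ has mass one. The compound Poisson exponents $\chi_t=(\hat\alpha_t-1)/t$ satisfy

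$$\chi_t\,\hat\rho=\hat\alpha_t\,\Lambda . \tag{23}$$

Near $k=0$ we have $|\chi_t|\le|\Lambda/\hat\rho|$, which tends to zero with $k$ and does not depend on $t$. The laws with characteristic functions $e^{\chi_t}$ are therefore tight.

A weak limit of infinitely divisible laws is infinitely divisible, and the exponents converge pointwise [17]. So along some sequence $t\to0$, $\chi_t$ tends to a Lévy exponent $\chi$. Then $\hat\alpha_t=1+t\chi_t\to1$, and Eq. (23) becomes Eq. (11).

*(iii) implies (i).* Let $\mathcal A$ be the generator of the Lévy process. Equation (11) gives $\langle Lu\rangle_\rho=\langle\mathcal Au\rangle_\rho$ for Schwartz functions $u$. Mollification, cutoff, and dominated convergence extend this to $C_b^2$.

For any score, Eq. (4) says that $U(a)=\langle f_\rho(\cdot+a)\rangle_\rho$ has a global minimum at $a=0$. Since $\mathcal A$ commutes with translations and obeys the maximum principle,

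$$\langle Lf_\rho\rangle_\rho=\mathcal AU(0)\ge0.$$

Thus the single belief $\rho$ is sustainable, and $\dot S_*[\rho]=\dot S_p[\rho]$. ∎

***Proof of the Corollary.—*** Suppose the claim fails. By Theorem 1(a), there are sustainable ensembles whose means $\rho_n$ meet the performance constraint and for which $\mathbb E\dot S_p\to G(\varepsilon)$.

Second moments are bounded. Along a subsequence, the ensembles converge weakly, $\rho_n$ converges weakly to some $\rho$, and the means and total variances of $\rho_n$ converge to $b$ and $s$. The limit $\rho$ has mean $b$ and total variance $s'\le s$.

Here $\dot S_p=\mathcal F+2-4\langle|x|^2\rangle$. In the limiting ensemble, convexity and the Cramér–Rao inequality give $\mathbb E\mathcal F[\pi]\ge\mathcal F[\rho]\ge4/s'\ge4/s$. By lower semicontinuity,

$$G(\varepsilon)\ge\mathbb E\mathcal F[\pi]+2-4s-4|b|^2\ge\frac4s+2-4s-4|b|^2\ge G(\varepsilon).$$

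The last step holds because the isotropic Gaussian with mean $b$ and total variance $s$ meets the constraint.

All these inequalities are therefore equalities. Equality in the Cramér–Rao bound makes $\rho$ an isotropic Gaussian, and the limiting ensemble has $\mathbb E\dot S_p[\pi]=\dot S_p[\rho]$. Also $s'=s$, so $|x|^2$ is uniformly integrable under the $\rho_n$.

It remains to show that the limit is sustainable. Lemma 1 does not apply directly, because sixth moments need not stay bounded. Let $x,x'$ be independent samples from $\pi$. Equation (4) implies $\langle\nabla f_\pi\rangle_\pi=0$, so the drift term in Eq. (5) equals

$$\mathbb E\big[(F(x)-F(x'))\cdot\nabla f_\pi(x)\big].$$

It suffices to show that $|F(x)-F(x')|$ is uniformly integrable along the sequence. We have

$$(x-x')\cdot(|x|^2x-|x'|^2x')\ge\tfrac12|x-x'|^2(|x|^2+|x'|^2).$$

Summing Eq. (8) over an orthonormal basis therefore gives

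$$\mathbb E\,|x-x'|^2(|x|^2+|x'|^2)\le8+2\,\mathbb E|x-x'|^2\le C.$$

Now $|F(x)-F(x')|\le C|x-x'|(1+|x|^2+|x'|^2)$. The region $|x-x'|>R$ contributes at most $C/R$ to its mean. On the complement it is at most $CR(1+|x|^2+|x'|^2)$, which is uniformly integrable.

So Eq. (5) passes to the limit, and $\dot S_*[\rho]=\dot S_p[\rho]$ for an isotropic Gaussian $\rho$. This contradicts Theorem 2 and Eq. (13). ∎
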